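\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathptmx}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp Error Estimates for the Dual Method\\ of Evaluating Dynamic Risk in Diffusion Processes}
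\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the accuracy of the dual method of Ruszczy\'nski and Yao, which evaluates a coherent dynamic risk measure by keeping the Girsanov control constant on intervals of length $\Delta$. The driver $g$ is convex, positively homogeneous, and independent of time. The payoff is Lipschitz, and the coefficients of the diffusion are Lipschitz in the state and $\frac12$-H\"older in time. For uniformly elliptic diffusions and every nonlinear $g$, we prove that the worst-case error has the exact order $\Delta+\omega_g(\sqrt\Delta)$, where $\omega_g$ is the modulus of smoothness of $g$ on the unit sphere. For the Euclidean norm, and for all drivers in dimension one, this raises the known order $\frac12$ to one with no new assumptions. If the volatility is Lipschitz in time and has a Lipschitz gradient, the order is at least one for every driver, without ellipticity. Finally, for a volatility of class $C^{1,2}$ with bounded derivatives, nondegenerate on the state space, we calculate the limit of the error divided by $\Delta$ in terms of a generalized local time.
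\end{abstract}

\section*{Introduction}

Our aim is to find the exact rate of convergence of the dual method for dynamic risk evaluation proposed by Ruszczy\'nski and Yao \cite{RY}. The risk of a payoff $\varPhi(X_T)$ of a diffusion $X$ is defined by the backward stochastic differential equation (BSDE)
\begin{equation}\label{BSDE}
Y_t=\varPhi(X_T)+\int_t^T g(Z_s)\,ds-\int_t^T Z_s\,dW_s .
\end{equation}
For the connection between such equations and time-consistent risk measures, see Coquet, Hu, M\'emin, and Peng \cite{CHMP} and Barrieu and El Karoui \cite{BE}. When $g$ is the support function of a convex compact set $A$, the risk is the largest expected payoff over the Girsanov changes of measure with controls in $A$. The dual method admits only controls that are constant between the times $t_j=j\Delta$, where $\Delta=T/N$. The main theorem of \cite{RY} (Theorem 5.1 there) concerns uniformly elliptic diffusions with data that are Lipschitz in the state and $\frac12$-H\"older in time. It asserts that the error at time $t_j$ is at most $C(N-j)\Delta^{3/2}$, which gives the order $\frac12$.

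Piecewise-constant controls have been studied in other settings. For general controlled diffusions, Krylov \cite{Kr} obtained the order $\frac16$, and Jakobsen, Picarelli, and Reisinger \cite{JPR} the order $\frac14$. The latter authors reach order one by assuming bounds on derivatives of the approximate value function up to order four; they also point out that this function is in general not smooth. Blessing, Jiang, Kupper, and Liang \cite{BJKL} derived the orders $\frac16$ and $\frac14$ for second-order Nisio semigroups. Reisinger, Stockinger, and Zhang \cite{RSZ} obtained the order $\frac12$ for a class of mean field problems. For entropy-regularized drift control, Pham, Zhang, and Zhu \cite{PZZ} proved a bound of order $\Delta|\log\Delta|$, with a constant that blows up as the regularization vanishes.

Error expansions are known for the Euler scheme for BSDEs with smooth data, by Gobet and Labart \cite{GL}; a nonlinear homogeneous driver, however, is never smooth. For controlled jump processes, Zhong \cite{Zho} expressed the first-order cost of holding actions fixed through an auxiliary minimization problem. Our third result has a similar form.

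We prove three results, all for Lipschitz payoffs and time-independent drivers. The error bounds carry the weight $1+|x|^2$, where $x$ is the initial state.
\begin{itemize}
\item Under the assumptions of \cite{RY}, the error is $O\big(\Delta+\omega_g(\sqrt\Delta)\big)$, where
\begin{equation}\label{modulus}
\omega_g(\tau)=\max\big\{g(u+h)+g(u-h)-2g(u):\ |u|=1,\ |h|\le\tau\big\}.
\end{equation}
For each nonlinear driver, this is the exact order of the worst-case error (Theorems \ref{t:lipschitz} and \ref{t:sharp}). The worst-case order is therefore one if and only if $g$ has a locally Lipschitz gradient away from the origin.
\item If the volatility is Lipschitz in time and has a Lipschitz gradient, the error is $O(\Delta)$ for every driver, even for degenerate diffusions (Theorem \ref{t:smooth}).
\item If the volatility is of class $C^{1,2}$ with bounded derivatives, and is nondegenerate on an open set in which the diffusion stays, then the error at time $0$ equals
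\[
\frac\Delta2\,\inf_{\mu}\,\Eb^\mu\Big[g(Z_T)-g(Z_0)-\int_0^T\mu_t\,dZ_t\Big]+o(\Delta).
\]
The infimum is over the optimal dual controls, which need not be unique (Theorem \ref{t:limit}).
\end{itemize}
We also show that the bound $C(N-j)\Delta^{3/2}$ can fail at $j=N-1$, and we give a corrected form of it (Remark \ref{r:local}). Like \cite[Thm.~5.1]{RY}, all our results concern the recursion with exact transitions of the diffusion. They do not cover the additional error of an Euler or lattice approximation.

Our approach is to add up the one-step losses before estimating them. The loss from freezing the control is a Bregman divergence of $g$ along the process $Z$, and such divergences telescope when $Z$ is close to a martingale. The same mechanism, together with the role of the curvature of $A$, appears in the analysis of the follow-the-leader algorithm by Huang, Lattimore, Gy\"orgy, and Szepesv\'ari \cite{HLGS}. Local time as the cost of a bang-bang strategy is familiar from Carr and Jarrow \cite{CJ}. With a merely Lipschitz volatility, $Z$ need not be a semimartingale. In that case we compare the loss with the Bregman divergence of the Euclidean norm along the gradient of the value function, which does telescope.

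Section \ref{s:problem} describes the method and gives a formula for its error. In section \ref{s:adjoint} we study the process $Z$, and in section \ref{s:upper} we derive the upper bounds. The leading term of the error is calculated in section \ref{s:limit}. Section \ref{s:lower} contains the lower bounds, and section \ref{s:applications} treats specific drivers and a portfolio model.

\section{The Risk Evaluation Problem and Its Discretization}\label{s:problem}

Let $W$ be a $d$-dimensional Brownian motion on $(\varOmega,\Fc,\Pb)$, with the augmented natural filtration $\{\Fc_t\}$. We denote by $X^{s,y}$ the $\Rb^n$-valued solution of
\begin{equation}\label{SDE}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\quad t\in[s,T],\qquad X_s=y.
\end{equation}
The driver is $g(z)=\max_{a\in A}az$, where $A\subset\Rb^d$ is nonempty, convex, and compact. The risk $v(s,y)$ is the value of $Y_s$ in \eqref{BSDE} with $X=X^{s,y}$, and $Y_t=v(t,X_t)$. We use the following notation.
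\begin{itemize}
\item $az$ is the scalar product, and $|\cdot|$ is the Euclidean norm or the operator norm;
\item $\kappa=\max_{a\in A}|a|$;
\item $D(z,a)=g(z)-az\ge0$ for $a\in A$, so that $\partial g(z)=\{a\in A: D(z,a)=0\}$;
\item $\Eb_t=\Eb[\,\cdot\,|\Fc_t]$, and $\Hc^2$ is the space of progressively measurable processes that are square integrable for $dt\otimes\Pb$.
\end{itemize}

The first assumption below is in force throughout. The second is used only where it is mentioned. Taken together, with $n=d$, they are the assumptions of \cite{RY}.

\begin{assumption}\label{a:lip}
The functions $b,\sigma,\varPhi$ are Lipschitz in $x$, and $b,\sigma$ are $\frac12$-H\"older in $t$, all with constant $K$. Moreover, $|b(0,0)|\le K$ and $|\sigma(0,0)|\le K$.
\end{assumption}

\begin{assumption}\label{a:ell}
For some $c>0$ we have $\sigma\sigma^\top\ge c\,\Ib$ on $[0,T]\times\Rb^n$.
\end{assumption}

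Let $\Delta=T/N$ and $t_i=i\Delta$. The dual method sets $\tilde v_N=\varPhi$ and
\begin{equation}\label{method}
\tilde v_i(x)=\max_{a\in A}\Eb\Big[\tilde v_{i+1}\big(X^{t_i,x}_{t_{i+1}}\big)\exp\Big(a(W_{t_{i+1}}-W_{t_i})-\frac\Delta2|a|^2\Big)\Big].
\end{equation}
Its error is
\[
\Ec_N(t_j,x)=v(t_j,x)-\tilde v_j(x).
\]
Until the end of section \ref{s:upper} we fix $j<N$ and $x$, write $X=X^{t_j,x}$, and consider all processes on $[t_j,T]$. We put $\sigma_t=\sigma(t,X_t)$ and $X^*=1+\sup_t|X_t|$. In these sections, $C$ denotes constants that depend only on $K,\kappa,T,n,d$, and also on $c$ when Assumption \ref{a:ell} is made.

Let $\Ac$ be the set of progressively measurable $A$-valued processes, and let $\Ac_N$ consist of those that are constant on each $[t_i,t_{i+1})$. For $\mu\in\Ac$, let $\varGamma^\mu$ be the stochastic exponential of $\int\mu\,dW$. Expectation under the measure $d\Qb^\mu=\varGamma^\mu_T\,d\Pb$ is denoted by $\Eb^\mu$. For every real $r$,
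\begin{equation}\label{Gamma}
\Eb_t\big[(\varGamma^\mu_T/\varGamma^\mu_t)^r\big]\le\exp\big(\tfrac12|r^2-r|\kappa^2T\big).
\end{equation}
Under $\Qb^\mu$, the process $W^\mu=W-\int\mu\,dt$ is a Brownian motion, and $X$ has the drift $b+\sigma\mu$, which is of linear growth. Hence $X^*$ has all moments, $\Eb^\mu[(X^*)^2]\le C(1+|x|^2)$, and for $s\le t$,
\begin{equation}\label{moments}
\big|\Eb^\mu_s[X_t-X_s]\big|+\Eb^\mu_s|X_t-X_s|^2+\Eb^\mu_s|\sigma_t-\sigma_s|^2\le C(1+|X_s|^2)(t-s).
\end{equation}

\begin{lemma}\label{l:error}
For all $\mu\in\Ac$ and all $t$,
\begin{equation}\label{gap}
v(t,X_t)-\Eb_t^\mu\big[\varPhi(X_T)\big]=\Eb^\mu_t\int_t^TD(Z_s,\mu_s)\,ds.
\end{equation}
Moreover,
\begin{equation}\label{error}
\Ec_N(t_j,x)=\min_{\mu\in\Ac_N}\Eb^\mu\int_{t_j}^TD(Z_s,\mu_s)\,ds\ \ge\ 0.
\end{equation}
\end{lemma}

\begin{proof}
We have $dY_s=-D(Z_s,\mu_s)\,ds+Z_s\,dW^\mu_s$. By \eqref{Gamma} and the Cauchy--Schwarz inequality, $\Eb^\mu(\int|Z_s|^2ds)^{1/2}<\infty$. The stochastic integral is thus a $\Qb^\mu$-martingale, which gives \eqref{gap}.

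The expectation in \eqref{method} is that of $\tilde v_{i+1}$ along the diffusion with drift $b+\sigma a$. By backward induction, it is continuous in $(x,a)$ and Lipschitz in $x$, uniformly in $a$. Therefore a Borel maximizer $a_i(x)$ exists. For $\mu\in\Ac_N$, the independence of Brownian increments yields $\Eb^\mu_{t_i}[\tilde v_{i+1}(X_{t_{i+1}})]\le\tilde v_i(X_{t_i})$, with equality if $\mu_{t_i}=a_i(X_{t_i})$. Thus $\tilde v_j(x)=\max_{\mu\in\Ac_N}\Eb^\mu[\varPhi(X_T)]$, and \eqref{error} follows from \eqref{gap}.
\end{proof}

By \eqref{gap}, the optimal dual controls form the set
\[
\Ac^*=\{\mu\in\Ac:\ \mu_t\in\partial g(Z_t)\ \ dt\otimes\Pb\text{-a.e.}\}.
\]
It is nonempty, because $\partial g$ has a Borel selection $\hat a(\cdot)$, for instance its element of least norm.

\section{Regularity of the Adjoint Process}\label{s:adjoint}

For smooth data, $Z_t=\sigma_t^\top\partial_xv(t,X_t)$; see Pardoux and Peng \cite{PP} and Ma and Zhang \cite{MZ}. We need a version of this representation in which the second factor is an It\^o process whose bounds involve only the Lipschitz constants. Ellipticity is not required.

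\begin{lemma}\label{l:P}
A continuous adapted $\Rb^n$-valued process $P$ exists, with $dP_t=\beta_t\,dt+\varTheta_t\,dW_t$, such that $Z_t=\sigma_t^\top P_t$ almost everywhere. With $q_t=|\beta_t|^2+|\varTheta_t|^2$, we have for all $t$ and all $\mu\in\Ac$:
\begin{equation}\label{P-bounds}
|P_t|\le C,\qquad \Eb_t\Big(\int_t^Tq_s\,ds\Big)^2\le C,\qquad \Eb^\mu_t\int_t^Tq_s\,ds\le C.
\end{equation}
If $X_T$ has a density, then $P_T=\partial_x\varPhi(X_T)$.
\end{lemma}

\begin{proof}
Extend $b$ and $\sigma$ outside $[0,T]$ as constant functions of time. Let $b^k,\sigma^k,\varPhi^k,g^k$ be mollifications in all variables. They converge uniformly, keep the Lipschitz constants, and have bounded derivatives of all positive orders. Also, $g^k$ is convex and $\nabla g^k$ has values in $A$. Let $X^k,Y^k,Z^k,v^k$ be the corresponding solutions. By the stability of forward and backward equations \cite[Chs.~3--4]{Zha},
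\[
\Eb\sup_t|X^k_t-X_t|^2\to0,\qquad Z^k\to Z\ \text{ in }\Hc^2,\qquad v^k\to v\ \text{ uniformly}.
\]
Choosing $b^k,\sigma^k$ after $\varPhi^k$, we may also assume that
\begin{equation}\label{terminal}
\Eb\big|\partial_x\varPhi^k(X^k_T)-\partial_x\varPhi^k(X_T)\big|^2\to0.
\end{equation}

We use the following results of \cite{PP}, with time treated as an additional state coordinate. The function $v^k$ is a $C^{1,2}$ solution of
\begin{equation}\label{PDE}
\partial_tv^k+\tfrac12\tr\big(\sigma^k(\sigma^k)^\top\partial_{xx}v^k\big)+b^k\partial_xv^k+g^k\big((\sigma^k)^\top\partial_xv^k\big)=0.
\end{equation}
The solutions are differentiable in the initial state, and their derivatives solve the linearized equations. Specifically, let $\sigma^{k,l}$ be the $l$th column of $\sigma^k$, and let $\nu=\nabla g^k(Z^k)\in\Ac$. The Jacobian $F$ of $X^k$ is invertible, and
\[
dF_t=\partial_xb^k\,F_t\,dt+\sum_l\partial_x\sigma^{k,l}F_t\,dW^l_t .
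\]
The gradient of $Y^k_t$ is $U_t=F_t^\top P^k_t$, where $P^k_t=\partial_xv^k(t,X^k_t)$. It satisfies $dU_t=V_t\,dW^\nu_t$ for some $V\in\Hc^2$.

It follows that $P^k_t=\Eb^\nu_t\big[(F_TF_t^{-1})^\top\partial_x\varPhi^k(X^k_T)\big]$. Under $\Qb^\nu$, the process $F$ solves a linear equation with coefficients bounded by $C$. Hence $|P^k_t|\le C$. The same argument from any starting point gives $|\partial_xv^k|\le C$.

The process $P^k=(F^\top)^{-1}U$ is an It\^o process; write $dP^k=\beta^kdt+\sum_l\varTheta^{k,l}dW^l$. The product rule for $U=F^\top P^k$ gives
\[
\beta^k=-(\partial_xb^k)^\top P^k-\sum_l(\partial_x\sigma^{k,l})^\top\varTheta^{k,l}-\sum_l\nu^l\big(\varTheta^{k,l}+(\partial_x\sigma^{k,l})^\top P^k\big).
\]
Thus $|\beta^k|\le C(1+|\varTheta^k|)$. It\^o's formula for $|P^k|^2$, up to a localizing stopping time $\tau\ge t$, yields
\[
\Eb_t\int_t^\tau|\varTheta^k_s|^2ds\le C+C\,\Eb_t\int_t^\tau|\beta^k_s|\,ds\le C'+\frac12\Eb_t\int_t^\tau|\varTheta^k_s|^2ds.
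\]
Consequently, $\Eb_t\int_t^T(|\beta^k_s|^2+|\varTheta^k_s|^2)\,ds\le C$.

The sequence $(P^k_{t_j},\beta^k,\varTheta^k)$ is therefore bounded in a Hilbert space. By Mazur's lemma, some convex combinations of its tails converge strongly to a limit $(P_{t_j},\beta,\varTheta)$, which defines $P$. The same combinations of the $P^k$ converge to $P$ in mean square, uniformly in time. The bounds $|P_t|\le C$ and $\Eb_t\int_t^Tq_s\,ds\le C$ are preserved, because they are convex and closed conditions. Since $Z^k_t-\sigma_t^\top P^k_t\to0$ in $\Hc^2$, we obtain $Z_t=\sigma_t^\top P_t$. Next,
\[
\Eb_t\Big(\int_t^Tq_s\,ds\Big)^2=2\,\Eb_t\int_t^Tq_s\,\Eb_s\Big[\int_s^Tq_r\,dr\Big]ds\le2C^2.
\]
The third bound in \eqref{P-bounds} follows from this, \eqref{Gamma}, and the Cauchy--Schwarz inequality. Finally, $\partial_x\varPhi^k\to\partial_x\varPhi$ Lebesgue almost everywhere, so \eqref{terminal} implies the last assertion.
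\end{proof}

From now on, $Z$ denotes the continuous version $Z_t=\sigma_t^\top P_t$.

\section{Error Estimates for Frozen Dual Controls}\label{s:upper}

Both upper bounds rest on the following summation lemma.

\begin{lemma}\label{l:telescope}
Let $\mu\in\Ac$, and let $f$ be convex, positively homogeneous, and Lipschitz with constant $L$. Let $V$ be a continuous adapted process with $\Eb^\mu\sup_t|V_t|<\infty$, and let $a_i\in\partial f(V_{t_i})$ be $\Fc_{t_i}$-measurable. Suppose that nonnegative $\Qb^\mu$-integrable random variables $r_i$ satisfy
\begin{equation}\label{quasi}
\big|\Eb^\mu_s[V_{t_{i+1}}-V_s]\big|\le\Eb^\mu_s[r_i],\qquad s\in[t_i,t_{i+1}].
\end{equation}
Then, for $j\le l<N$,
\[
\Eb^\mu_{t_l}\sum_{i=l}^{N-1}\int_{t_i}^{t_{i+1}}\big(f(V_s)-a_iV_s\big)\,ds\le\Delta\,\Eb^\mu_{t_l}\Big[f(V_T)-f(V_{t_l})+3L\sum_{i=l}^{N-1}r_i\Big].
\]
\end{lemma}

\begin{proof}
The function $f_i(y)=f(y)-a_iy$ is convex and $2L$-Lipschitz. For $s\in[t_i,t_{i+1}]$, condition \eqref{quasi} and Jensen's inequality give
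\[
f_i(V_s)\le f_i\big(\Eb^\mu_s[V_{t_{i+1}}]\big)+2L\,\Eb^\mu_s[r_i]\le\Eb^\mu_s\big[f_i(V_{t_{i+1}})+2Lr_i\big].
\]
By homogeneity, $f_i(V_{t_i})=0$, and so
\[
f_i(V_{t_{i+1}})=f(V_{t_{i+1}})-f(V_{t_i})-a_i(V_{t_{i+1}}-V_{t_i}).
\]
Using \eqref{quasi} at time $t_i$, we get $\Eb^\mu_{t_i}[f_i(V_s)]\le\Eb^\mu_{t_i}[f(V_{t_{i+1}})-f(V_{t_i})+3Lr_i]$. It remains to integrate in $s$ and sum over $i$.
\end{proof}

We first apply the lemma to $Z$ itself.

\begin{theorem}\label{t:smooth}
Suppose Assumption \ref{a:lip} holds, and let $\alpha\in[0,1]$. If $\alpha>0$, suppose also that $\sigma$ is differentiable in $x$ and
\begin{equation}\label{holder}
|\sigma(t,y)-\sigma(s,y)|\le K|t-s|^{\frac{1+\alpha}2},\qquad|\partial_x\sigma(t,y)-\partial_x\sigma(t,y')|\le K|y-y'|^\alpha .
\end{equation}
Then, for all $N$, $j$, and $x$,
\[
0\le\Ec_N(t_j,x)\le C(1+|x|^2)\Big(\Delta+(T-t_j)\Delta^{\frac{1+\alpha}2}\Big).
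\]
In particular, for $\alpha=1$ the error is at most $C(1+|x|^2)\Delta$.
\end{theorem}

\begin{proof}
Define $\mu\in\Ac_N$ by $\mu_{t_i}=\hat a(Z_{t_i})$. For $t_i\le s\le t=t_{i+1}$ we write
\begin{equation}\label{split}
Z_t-Z_s=\sigma_s^\top(P_t-P_s)+(\sigma_t-\sigma_s)^\top P_s+(\sigma_t-\sigma_s)^\top(P_t-P_s).
\end{equation}
Under $\Qb^\mu$, the process $P$ has the drift $\beta+\varTheta\mu$, of norm at most $C\sqrt q$. Its martingale part is square integrable by \eqref{P-bounds}. Hence
\[
\big|\Eb^\mu_s[P_t-P_s]\big|\le C\,\Eb^\mu_s\int_s^t\sqrt{q_r}\,dr,\qquad \Eb^\mu_s|P_t-P_s|^2\le C\,\Eb^\mu_s\int_s^tq_r\,dr.
\]
By Young's inequality and \eqref{moments}, the conditional expectations of the first and the third term in \eqref{split} have norm at most $C\,\Eb^\mu_s\big[(X^*)^2\Delta+\int_s^tq_r\,dr\big]$.

For the second term we use the boundedness of $P$ and the estimate
\[
\big|\Eb^\mu_s[\sigma_t-\sigma_s]\big|\le C(1+|X_s|^2)\Delta^{\frac{1+\alpha}2}.
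\]
If $\alpha=0$, it follows directly from \eqref{moments}. If $\alpha>0$, it follows from \eqref{moments} and
\[
\big|\sigma_t-\sigma_s-\partial_x\sigma(s,X_s)(X_t-X_s)\big|\le C\big(\Delta^{\frac{1+\alpha}2}+|X_t-X_s|^{1+\alpha}\big).
\]
Thus \eqref{quasi} holds for $V=Z$ with
\[
r_i=C\Big((X^*)^2\Delta^{\frac{1+\alpha}2}+\int_{t_i}^{t_{i+1}}q_r\,dr\Big).
\]
Lemma \ref{l:telescope} with $f=g$, together with \eqref{error} and \eqref{P-bounds}, gives
\[
\Ec_N(t_j,x)\le C(1+|x|^2)\,\Delta\,\big(1+(N-j)\Delta^{\frac{1+\alpha}2}\big).\qedhere
\]
\end{proof}

For a Lipschitz volatility this argument yields only the order $\frac12$, because the increments of $\sigma_t$ enter it linearly. The next lemma bounds the loss by a quadratic function of the change of direction of $Z$. This allows us to work with the squares of these increments.

\begin{lemma}\label{l:geometry}
For all unit vectors $u,u'\in\Rb^d$, all $a\in\partial g(u)$, and all $\tau>0$,
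\[
D(u',a)\le3\,\omega_g(\tau)+\Big(\frac{12\,\omega_g(\tau)}{\tau^2}+8\kappa\Big)|u'-u|^2 .
\]
\end{lemma}

\begin{proof}
Let $h=u'-u$; we may assume that $h\ne0$. If $|h|\ge\frac12$, then $D(u',a)\le2\kappa\le8\kappa|h|^2$. Otherwise, put $m=\lceil2|h|/\tau\rceil$ and $y_l=u+lh/m$. Since $D(u-h,a)\ge0$ and $au=g(u)$,
\begin{align*}
D(u',a)&\le g(u+h)+g(u-h)-2g(u)\\
&=\sum_{|l|<m}(m-|l|)\big[g(y_{l+1})+g(y_{l-1})-2g(y_l)\big].
\end{align*}
We have $\frac12\le|y_l|\le\frac32$ and $|h|/(m|y_l|)\le\tau$. By homogeneity, each bracket is at most $\frac32\omega_g(\tau)$. The weights add up to $m^2\le2+8|h|^2/\tau^2$, which proves the assertion.
\end{proof}

We can now state the upper bound under the assumptions of \cite{RY}.

\begin{theorem}\label{t:lipschitz}
Suppose Assumptions \ref{a:lip} and \ref{a:ell} hold. Then, for all $N$, $j$, and $x$,
\[
0\le\Ec_N(t_j,x)\le C(1+|x|^2)\big(\Delta+\omega_g(\sqrt\Delta)\big).
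\]
\end{theorem}

\begin{proof}
Let $w_s=P_s/|P_s|$ if $P_s\neq0$, and let $w_s$ be a fixed unit vector otherwise. Since $|\sigma_s^\top w_s|\ge\sqrt c$, we may define $u_s=\sigma_s^\top w_s/|\sigma_s^\top w_s|$. Then $Z_s=|Z_s|u_s$. We use the control $\mu\in\Ac_N$ with $\mu_{t_i}=\hat a(u_{t_i})$. By \eqref{error} and Lemma \ref{l:geometry} with $\tau=\sqrt\Delta$,
\[
\Ec_N(t_j,x)\le3\,\omega_g(\sqrt\Delta)\,\Eb^\mu\!\int_{t_j}^T|Z_s|\,ds+\Big(\frac{12\,\omega_g(\sqrt\Delta)}\Delta+8\kappa\Big)S,
\]
where
\[
S=\Eb^\mu\sum_{i=j}^{N-1}\int_{t_i}^{t_{i+1}}|Z_s|\,|u_s-u_{t_i}|^2\,ds.
\]
As $|Z_s|\le CX^*$, it suffices to prove that $S\le C(1+|x|^2)\Delta$.

For nonzero vectors, $\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y|$. Therefore
\begin{align*}
|Z_s|\,|u_s-u_{t_i}|^2&\le4|P_s|\,\frac{|\sigma_s^\top w_s-\sigma_{t_i}^\top w_{t_i}|^2}{|\sigma_s^\top w_s|}\\
&\le\frac8{\sqrt c}\Big(|P_s|\,|\sigma_s-\sigma_{t_i}|^2+|\sigma_{t_i}|^2|P_s|\,|w_s-w_{t_i}|^2\Big).
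\end{align*}
By \eqref{moments}, the first term contributes at most $C(1+|x|^2)\Delta$ to $S$. In the second term, $|P_s|\,|w_s-w_{t_i}|^2=2(|P_s|-w_{t_i}P_s)$. Put
\[
B_i=\int_{t_i}^{t_{i+1}}\big(|P_s|-w_{t_i}P_s\big)\,ds\ \ge\ 0.
\]
The vector $w_{t_i}$ is a subgradient of the Euclidean norm at $P_{t_i}$, also when $P_{t_i}=0$. We apply Lemma \ref{l:telescope} with $f=|\cdot|$, $V=P$, and $r_i=\int_{t_i}^{t_{i+1}}|\beta_s+\varTheta_s\mu_s|\,ds$. In view of \eqref{P-bounds}, it gives
\[
\Eb^\mu_{t_l}\sum_{i\ge l}B_i\le C\Delta,\qquad j\le l<N.
\]
Let $M_i=\max_{j\le l\le i}|\sigma_{t_l}|^2$ and $M_{j-1}=0$. Summation by parts yields
\[
\Eb^\mu\sum_iM_iB_i=\sum_l\Eb^\mu\Big[(M_l-M_{l-1})\,\Eb^\mu_{t_l}\sum_{i\ge l}B_i\Big]\le C\Delta\,\Eb^\mu[M_{N-1}]\le C(1+|x|^2)\Delta.
\]
Since $|\sigma_{t_i}|^2\le M_i$, the required bound on $S$ follows.
\end{proof}

\section{The Leading Term of the Error}\label{s:limit}

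In this section the diffusion starts from $x$ at time $0$, and constants may depend on all the data. The drift and the payoff remain merely Lipschitz, and the set $A$ remains arbitrary.

\begin{assumption}\label{a:limit}
{\rm(i)} The function $\sigma$ is of class $C^{1,2}$, and $\partial_t\sigma$ and $\partial_{xx}\sigma$ are bounded.

{\rm(ii)} An open set $O\ni x$ exists, such that $\sigma\sigma^\top$ is positive definite on $[0,T]\times O$, and for all $(s,y)\in[0,T)\times O$ the process $X^{s,y}$ stays in $O$ with probability one.
\end{assumption}

We shall use two results from parabolic theory.

The first is the interior $L^r$ estimate, $1<r<\infty$; see \cite[Ch.~VII]{Lie}. Let a matrix function $G$ be bounded, uniformly continuous, and uniformly positive definite on a cylinder $Q$, and let $Q'\Subset Q$. Then, for smooth $f$, the norms of $\partial_tf,\partial_xf,\partial_{xx}f$ in $L^r(Q')$ are bounded by a constant times
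\[
\big\|\partial_tf+\tfrac12\tr(G\,\partial_{xx}f)\big\|_{L^r(Q)}+\|f\|_{L^r(Q)}.
\]
The constant depends on $G$ only through its bounds and its modulus of continuity.

The second is due to Bogachev, Krylov, and R\"ockner \cite[Sec.~3]{BKR}; see also \cite[Ch.~6]{BKRS}. Suppose that, locally on an open cylinder, the drift is bounded and the diffusion matrix is bounded, uniformly positive definite, and uniformly Lipschitz in the state. Then every locally finite nonnegative measure that solves the Fokker--Planck equation on this cylinder has a continuous density $p$ with $\partial_xp\in L^2_{\rm loc}$. After extending the coefficients beyond $T$, we apply this to the laws of $X^{s,y}$ with $y\in O$. These laws are weakly continuous in time. Hence $X^{s,y}_t$ has a density $p(t,\cdot)$ for every $t\in(s,T]$, and $p$ has the above regularity on $(s,T]\times O$. In particular, $Z_T=\sigma_T^\top\partial_x\varPhi(X_T)$ by Lemma \ref{l:P}.

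Assumption \ref{a:limit} is made in all four lemmas below.

\begin{lemma}\label{l:regularity}
{\rm(i)} On $(0,T)\times O$ the gradient $\partial_xv$ exists. The function $z=\sigma^\top\partial_xv$ is continuous there and has weak derivatives $\partial_tz,\partial_xz\in L^2_{\rm loc}$. Moreover, $Z_t=z(t,X_t)$ for $0<t<T$.

{\rm(ii)} Let $y\in O$. Let $\varphi$ be continuous, with compact support in $(s,T)\times O$ and weak derivatives $\partial_t\varphi,\partial_x\varphi\in L^2$. Then $t\mapsto\Eb[\varphi(t,X^{s,y}_t)]$ is absolutely continuous.
\end{lemma}

\begin{proof}
(i) We use the functions $v^k$ from the proof of Lemma \ref{l:P}. On a compact subset of $(0,T)\times O$, the operators $L^k=\partial_t+\frac12\tr(\sigma^k(\sigma^k)^\top\partial_{xx})$ are, for large $k$, uniformly parabolic with equicontinuous coefficients. By interior regularity, $v^k$ is smooth there.

Since $|\partial_xv^k|\le C$, equation \eqref{PDE} shows that $L^kv^k$ is locally bounded, uniformly in $k$. Thus $\partial_{xx}v^k$ is bounded in $L^r_{\rm loc}$ for every finite $r$. Differentiating \eqref{PDE} in $x$, we get locally
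\[
|L^k\partial_xv^k|\le C\big(1+|\partial_{xx}v^k|\big).
\]
A second application of the interior estimate bounds the first derivatives of $\partial_xv^k$ with respect to $(t,x)$ in $L^r_{\rm loc}$. For $r>n+1$, Morrey's inequality makes the functions $\partial_xv^k$ locally equicontinuous. As $v^k\to v$, they converge locally uniformly to $\partial_xv$, which inherits the Sobolev bounds. Finally, $P^k_t\to\partial_xv(t,X_t)$ in mean square, so $P_t=\partial_xv(t,X_t)$.

(ii) Let $p$ be the density of $X^{s,y}$. For smooth $\varphi$, It\^o's formula and integration by parts give
\[
\Eb[\varphi(t,X^{s,y}_t)]=\int_s^t\!\!\int_O\Big\{(\partial_t\varphi+b\,\partial_x\varphi)\,p-\frac12\sum_{l,m}\partial_{x_l}\varphi\;\partial_{x_m}\big[(\sigma\sigma^\top)_{lm}\,p\big]\Big\}\,dy'\,dr.
\]
By mollification, this identity extends to the functions $\varphi$ in the statement.
\end{proof}

By Assumption \ref{a:limit}(i) and Lemma \ref{l:P}, $Z$ is an It\^o process:
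\[
dZ_t=\bar\beta_t\,dt+\bar\varTheta_t\,dW_t,\qquad|\bar\beta_t|+|\bar\varTheta_t|\le C(X^*)^2(1+\sqrt{q_t}).
\]
It follows from \eqref{P-bounds} and the Cauchy--Schwarz inequality that $\bar\beta,\bar\varTheta\in\Hc^2$. For $\mu\in\Ac$ we define
\begin{equation}\label{Lambda}
\varLambda^\mu_t=g(Z_t)-g(Z_0)-\int_0^t\mu_s\,dZ_s,\qquad J(\mu)=\Eb^\mu\big[\varLambda^\mu_T\big].
\end{equation}
The variables $\varLambda^\mu_T$ are bounded in $\Lc^2=\Lc^2(\varOmega,\Fc,\Pb)$. For $\mu\in\Ac^*$, the process $\varLambda^\mu$ is the remainder in a Tanaka formula for $g(Z)$, and in this sense a generalized local time. We write $\|\mu\|_1=\Eb\int_0^T|\mu_t|\,dt$.

Part (ii) of the next lemma is a form of the classical decomposition of a convex function of a semimartingale; compare Carlen and Protter \cite{CP}.

\begin{lemma}\label{l:J}
{\rm(i)} The functional $J$ is uniformly continuous on $\Ac$ with respect to $\|\cdot\|_1$.

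{\rm(ii)} A control $\zeta\in\Ac$ exists, such that $\varLambda^\zeta$ is nondecreasing.
\end{lemma}

\begin{proof}
(i) Suppose $\|\mu^k-\nu^k\|_1\to0$. By dominated convergence, $\varLambda^{\mu^k}_T-\varLambda^{\nu^k}_T\to0$ in $\Lc^2$. By the Burkholder--Davis--Gundy inequality, $\log\varGamma^{\mu^k}_T-\log\varGamma^{\nu^k}_T\to0$ in $\Lc^4$. The inequality $|e^r-e^{r'}|\le(e^r+e^{r'})|r-r'|$ and \eqref{Gamma} then imply that $\varGamma^{\mu^k}_T-\varGamma^{\nu^k}_T\to0$ in $\Lc^2$. Hence $J(\mu^k)-J(\nu^k)\to0$.

(ii) For the smooth convex functions $g^k$, It\^o's formula shows that
\[
g^k(Z_t)-g^k(Z_0)-\int_0^t\nabla g^k(Z_s)\,dZ_s
\]
is nondecreasing. Some convex combinations of the tails of the sequence $\nabla g^k(Z)\in\Ac$ converge in $\Hc^2$ to a limit $\zeta\in\Ac$. The same combinations of the displayed processes converge in probability to $\varLambda^\zeta_t$ for every $t$. Thus the continuous process $\varLambda^\zeta$ is nondecreasing.
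\end{proof}

Define $\psi_N(t)=(t_{i+1}-t)/\Delta-\frac12$ for $t\in[t_i,t_{i+1})$. This function is bounded by $\frac12$ and has mean zero on every grid interval. Therefore $\int_0^T\psi_Nf\,dt\to0$ for every integrable $f$. We need the analogous property for $d\varLambda^\mu$, which may be singular with respect to $dt$.

\begin{lemma}\label{l:average}
We have
\[
\lim_{N\to\infty}\ \sup_{\mu\in\Ac_N}\Big|\Eb^\mu\int_0^T\psi_N\,d\varLambda^\mu\Big|=0.
\]
\end{lemma}

\begin{proof}
Write $\varLambda=\varLambda^\zeta$. We first prove that for fixed $0\le s<s'\le T$,
\begin{equation}\label{conditional}
\Eb_s\int_s^{s'}\psi_N\,d\varLambda\to0\quad\text{in }\Lc^1.
\end{equation}
Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $(s,s')\times O$. Put $\varphi=\chi\,g(z)$. By the product rule,
\[
d\varphi(t,X_t)=\chi(t,X_t)\,d\varLambda_t+\eta_t\,dt+\theta_t\,dW_t
\]
for some $\eta,\theta\in\Hc^2$. By Lemma \ref{l:regularity}, the function $m_y(t)=\Eb[\varphi(t,X^{s,y}_t)]$ is absolutely continuous for every $y\in O$. Integrating by parts on the grid intervals and using the Markov property, we obtain
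\[
\Eb_s\int_s^{s'}\psi_N(t)\chi(t,X_t)\,d\varLambda_t=\int_s^{s'}\psi_N(t)\,m_y'(t)\,dt\,\Big|_{y=X_s}-\Eb_s\int_s^{s'}\psi_N(t)\,\eta_t\,dt.
\]
Both terms on the right tend to zero almost surely. The left side is dominated by $\Eb_s[\varLambda_T]$, so it tends to zero in $\Lc^1$. Since $\varLambda$ is continuous and $X$ stays in $O$, the quantity $\Eb\int_s^{s'}(1-\chi(t,X_t))\,d\varLambda_t$ can be made arbitrarily small by the choice of $\chi$. This proves \eqref{conditional}.

Next, fix an integer $L$ and put $s_l=lT/L$ and $I_l=\int_{s_l}^{s_{l+1}}\psi_N\,d\varLambda$. The variables $I_l-\Eb_{s_l}[I_l]$ are orthogonal. By \eqref{conditional},
\[
\limsup_{N\to\infty}\Eb\Big|\int_0^T\psi_N\,d\varLambda\Big|\le\Big(\Eb\sum_l(\varLambda_{s_{l+1}}-\varLambda_{s_l})^2\Big)^{1/2}.
\]
The right side tends to zero as $L\to\infty$, because $\varLambda$ is continuous and nondecreasing, and $\varLambda_T\in\Lc^2$. Since $|\int\psi_N\,d\varLambda|\le\varLambda_T$, we conclude that $\int_0^T\psi_N\,d\varLambda\to0$ in $\Lc^2$.

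Finally, let $\mu\in\Ac_N$. We have $d\varLambda^\mu=d\varLambda+(\zeta-\mu)\,dZ$. As in Lemma \ref{l:error}, the integral with respect to $W^\mu$ has mean zero under $\Qb^\mu$. Hence
\[
\Eb^\mu\int_0^T\psi_N\,d\varLambda^\mu=\Eb\Big[\varGamma^\mu_T\Big(\int_0^T\psi_N\,d\varLambda+\int_0^T\psi_N\,(\zeta-\mu)(\bar\beta+\bar\varTheta\mu)\,dt\Big)\Big].
\]
The last integral is a finite sum of terms $\int\psi_N\,\pi(\mu)\,\eta\,dt$. Here $\pi$ is a monomial of degree at most two, and $\eta\in\Hc^2$ depends on neither $\mu$ nor $N$. Let $\eta^N$ be obtained by averaging the paths of $\eta$ over the grid intervals. Since $\pi(\mu)$ is constant on these intervals,
\[
\Big|\int_0^T\psi_N\,\pi(\mu)\,\eta\,dt\Big|\le C\int_0^T|\eta-\eta^N|\,dt.
\]
The right side does not depend on $\mu$ and tends to zero in $\Lc^2$. The assertion now follows from \eqref{Gamma} and the Cauchy--Schwarz inequality.
\end{proof}

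When the optimal control is not unique, freezing $\hat a(Z_{t_i})$ need not approximate the optimal control that we want. The next lemma shows that every optimal control can be approximated at a negligible cost at the grid points. For $\mu\in\Ac_N$, let
\[
R_N(\mu)=\sum_{i=0}^{N-1}D(Z_{t_i},\mu_{t_i})\ \ge\ 0.
\]

\begin{lemma}\label{l:recovery}
For every $\nu\in\Ac^*$ and $\varepsilon>0$, controls $\mu^N\in\Ac_N$ exist, such that $R_N(\mu^N)\le\varepsilon T$ and $\limsup_{N\to\infty}\|\mu^N-\nu\|_1\le2\varepsilon$.
\end{lemma}

\begin{proof}
Choose an adapted process $\lambda$ with $\|\lambda-\nu\|_1\le\varepsilon$, which takes finitely many values and is constant on the intervals of a fixed partition of $[0,T]$. For $\xi\in\Rb^d$, consider the nonempty convex compact set
\[
G_N(\xi)=\{a\in A: D(\xi,a)\le\varepsilon\Delta\}.
\]
Let $\mu^N_{t_i}$ be the point of $G_N(Z_{t_i})$ nearest to $\lambda_{t_i}$. Then $\mu^N\in\Ac_N$ and $R_N(\mu^N)\le\varepsilon T$.

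Write $\underline t=t_i$ for $t\in[t_i,t_{i+1})$. We claim that for almost every $(t,y)\in(0,T)\times O$,
\begin{equation}\label{inclusion}
\partial g(z(t,y))\subset G_N(z(\underline t,y))\quad\text{for all sufficiently large }N.
\end{equation}
By Lemma \ref{l:regularity}(i), the function $z(\cdot,y)$ is locally absolutely continuous for almost every $y$. Thus both $z(\cdot,y)$ and $g(z(\cdot,y))$ are differentiable at $t$, for almost every $(t,y)$. At such a point take any $a\in\partial g(z(t,y))$. The nonnegative function $r\mapsto g(z(r,y))-a\,z(r,y)$ vanishes at $r=t$, so its derivative there is zero. It is therefore $o(|r-t|)$. This holds uniformly in $a$, because $|a|\le\kappa$, and \eqref{inclusion} follows.

For a value $a$ of $\lambda$, and for $t\ge\Delta$, define the uniformly bounded functions
\[
\delta(t,y)=\dist\big(a,\partial g(z(t,y))\big),\qquad\delta_N(t,y)=\dist\big(a,G_N(z(\underline t,y))\big).
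\]
By the continuity of the density and Scheff\'e's lemma, the law of $X_{\underline t}$ converges in total variation to the law of $X_t$, for every $t\in(0,T)$. Together with \eqref{inclusion}, this gives $\Eb[(\delta_N-\delta)^+(t,X_{\underline t})]\to0$ for almost every $t$. It also gives $\Eb|\delta(t,X_{\underline t})-\delta(t,X_t)|\to0$: approximate $\delta(t,\cdot)$ by bounded continuous functions in the $L^1$ space of the law of $X_t$, and use $X_{\underline t}\to X_t$. By bounded convergence,
\[
\Eb\int_\Delta^T\big(\delta_N(t,X_{\underline t})-\delta(t,X_t)\big)^+dt\to0.
\]
Outside a set of times of length $O(\Delta)$, we have $t\ge\Delta$ and $\lambda_{\underline t}=\lambda_t$. For these $t$, on the event $\{\lambda_t=a\}$, we have $|\mu^N_t-\lambda_t|=\delta_N(t,X_{\underline t})$. Summing over the finitely many values $a$, we obtain
\[
\limsup_{N\to\infty}\|\mu^N-\lambda\|_1\le\Eb\int_0^T\dist\big(\lambda_t,\partial g(Z_t)\big)\,dt\le\|\lambda-\nu\|_1\le\varepsilon.
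\]
The triangle inequality completes the proof.
\end{proof}

\begin{theorem}\label{t:limit}
Suppose Assumptions \ref{a:lip} and \ref{a:limit} hold. Then
\[
\lim_{N\to\infty}\frac{\Ec_N(0,x)}\Delta=\frac12\inf_{\mu\in\Ac^*}\Eb^\mu\Big[g(Z_T)-g(Z_0)-\int_0^T\mu_t\,dZ_t\Big].
\]
\end{theorem}

\begin{proof}
For $\mu\in\Ac_N$ and $s\in[t_i,t_{i+1})$, definition \eqref{Lambda} gives
\[
D(Z_s,\mu_s)=D(Z_{t_i},\mu_{t_i})+\varLambda^\mu_s-\varLambda^\mu_{t_i}.
\]
We integrate over $s$, integrate by parts, and sum over $i$:
\[
\frac1\Delta\int_0^TD(Z_s,\mu_s)\,ds=R_N(\mu)+\frac12\varLambda^\mu_T+\int_0^T\psi_N\,d\varLambda^\mu.
\]
By Lemma \ref{l:average}, uniformly in $\mu\in\Ac_N$,
\begin{equation}\label{expansion}
\frac1\Delta\,\Eb^\mu\int_0^TD(Z_s,\mu_s)\,ds=\Eb^\mu[R_N(\mu)]+\frac12J(\mu)+o(1).
\end{equation}
Fix $\nu\in\Ac^*$, substitute the controls of Lemma \ref{l:recovery}, and let first $N\to\infty$ and then $\varepsilon\to0$. By \eqref{error} and Lemma \ref{l:J}(i), we get $\limsup_N\Ec_N(0,x)/\Delta\le\frac12J(\nu)$.

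For the opposite inequality, let $\mu^N$ attain the minimum in \eqref{error}. By \eqref{Gamma} and Theorem \ref{t:smooth},
\[
\Eb\Big(\int_0^TD(Z_s,\mu^N_s)\,ds\Big)^{1/2}\le\Ec_N(0,x)^{1/2}\,\Big(\Eb\big[1/\varGamma^{\mu^N}_T\big]\Big)^{1/2}\to0.
\]
Thus $D(Z,\mu^N)\to0$ in the measure $dt\otimes\Pb$. Let $\nu^N_t$ be the projection of $\mu^N_t$ on $\partial g(Z_t)$; then $\nu^N\in\Ac^*$. Every subsequence has a further subsequence along which $D(Z,\mu^N)\to0$ almost everywhere. Along it, all accumulation points of $\mu^N_t$ lie in $\partial g(Z_t)$, so $\mu^N_t-\nu^N_t\to0$ by the compactness of $A$. Hence $\|\mu^N-\nu^N\|_1\to0$. Since $R_N\ge0$, relation \eqref{expansion} and Lemma \ref{l:J}(i) yield
\[
\frac{\Ec_N(0,x)}\Delta\ge\frac12J(\nu^N)+o(1)\ge\frac12\inf_{\mu\in\Ac^*}J(\mu)+o(1).\qedhere
\]
\end{proof}

For a Brownian state process, the constant is the gap in Jensen's inequality.

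\begin{corollary}\label{c:Brownian}
Let $n=d$, $b=0$, $\sigma=\Ib$, and let $\varPhi$ be Lipschitz. Then $\Eb^\mu[\partial_x\varPhi(X_T)]=Z_0$ for all $\mu\in\Ac^*$, and
\[
\lim_{N\to\infty}\frac{\Ec_N(0,x)}\Delta=\frac12\inf_{\mu\in\Ac^*}\Big\{\Eb^\mu\big[g(\partial_x\varPhi(X_T))\big]-g\big(\Eb^\mu[\partial_x\varPhi(X_T)]\big)\Big\}.
\]
\end{corollary}

\begin{proof}
Let $\mu\in\Ac^*$ and $0<t<T$. The process started from $x+h$ is $X+h$. By \eqref{gap}, we have $v(t,X_t+h)\ge\Eb^\mu_t[\varPhi(X_T+h)]$, with equality for $h=0$. Taking difference quotients in both directions along each axis, we obtain $Z_t=\partial_xv(t,X_t)=\Eb^\mu_t[\partial_x\varPhi(X_T)]$. Thus $Z$ is a bounded continuous $\Qb^\mu$-martingale, and the integral in Theorem \ref{t:limit} has mean zero.
\end{proof}

\section{Lower Bounds and the Exact Order of Convergence}\label{s:lower}

We now show that both terms in Theorem \ref{t:lipschitz} are necessary. Throughout, $n=d$. The term $\Delta$ already arises from a kink of the payoff. If $g$ is not linear, then $A$ is not a singleton, and a unit vector $e$ exists with $g(e)+g(-e)>0$.

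\begin{lemma}\label{l:kink}
Let $e$ be such a vector, and let $b=0$, $\sigma=\Ib$, and $\varPhi(y)=|ey|$. Then $\Ec_N(0,0)/\Delta$ has a positive limit. For $g(z)=\gamma|z|$ the limit is $\gamma/2$.
\end{lemma}

\begin{proof}
For $\mu\in\Ac^*$, let $\pi=\Qb^\mu(eX_T>0)\in(0,1)$. By Corollary \ref{c:Brownian}, $Z_0=(2\pi-1)e$, so $\pi$ does not depend on $\mu$. The limit equals
\[
\tfrac12\big[\pi g(e)+(1-\pi)g(-e)-g\big((2\pi-1)e\big)\big]=\tfrac12\min(\pi,1-\pi)\big(g(e)+g(-e)\big).
\]
If $g$ is even, the symmetry $W\mapsto-W$ gives $Z_0=0$ and $\pi=\frac12$.
\end{proof}

The second term arises from oscillations of the volatility. Define a function $\phi$ by $\phi(r)=\min(1,8r,4-8r)$ on $[0,\frac12]$ and $\phi(r+\frac12)=-\phi(r)$. It has period one, vanishes at the integers, and satisfies
\begin{equation}\label{phi}
|\phi(r)-\phi(r')|\le\min\big(2,8|r-r'|\big)\le4|r-r'|^{1/2}.
\end{equation}

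\begin{lemma}\label{l:oscillation}
Let $|u|=1$, and let $\xi:[0,T]\to\Rb^d$ be $\frac12$-H\"older, with $|\xi-u|\le\frac12$. Consider the data
\[
b=0,\qquad\sigma(t)=\Ib+u\,(\xi(t)-u)^\top,\qquad\varPhi(y)=uy.
\]
Then $\sigma\sigma^\top\ge\frac14\Ib$. If $\xi(t)=u'+\phi(t/\Delta)h$ on a union $I$ of grid intervals, then
\[
\Ec_N(0,x)\ge\tfrac14|I|\,\big[g(u'+h)+g(u'-h)-2g(u')\big].
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\sigma-\Ib|\le\frac12$. The solution of \eqref{BSDE} is $Y_t=uX_t+\int_t^Tg(\xi(s))\,ds$ and $Z_t=\xi(t)$. By \eqref{error},
\[
\Ec_N(0,x)=\sum_i\Big[\int_{t_i}^{t_{i+1}}g(\xi(s))\,ds-g\Big(\int_{t_i}^{t_{i+1}}\xi(s)\,ds\Big)\Big],
\]
and all terms are nonnegative. A grid interval contained in $I$ contributes
\[
\Delta\int_0^{1/2}\big[g(u'+\phi(r)h)+g(u'-\phi(r)h)-2g(u')\big]\,dr.
\]
The integrand is nonnegative, and $\phi=1$ on $[\frac18,\frac38]$.
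\end{proof}

Fix $T>0$, $K\ge4$, and $0<c\le\frac14$. We define the worst-case error
\[
\Wc_N(g)=\sup\frac{\Ec_N(t_j,x)}{1+|x|^2}.
\]
The supremum is over all $j$, all $x$, and all data $b,\sigma,\varPhi$ that satisfy Assumptions \ref{a:lip} and \ref{a:ell} with these constants.

\begin{theorem}\label{t:sharp}
Suppose $g$ is not linear.

{\rm(i)} Constants $C_1,C_2>0$ exist, such that for all sufficiently large $N$,
\[
C_1\big(\Delta+\omega_g(\sqrt\Delta)\big)\le\Wc_N(g)\le C_2\big(\Delta+\omega_g(\sqrt\Delta)\big).
\]

{\rm(ii)} $\Wc_N(g)=O(\Delta)$ if and only if $g$ has a locally Lipschitz gradient on $\Rb^d\setminus\{0\}$.

{\rm(iii)} For every positive sequence $\varepsilon_N\to0$, data independent of $N$ exist, which satisfy Assumptions \ref{a:lip} and \ref{a:ell} with some constants, and for which
\[
\limsup_{N\to\infty}\frac{\Ec_N(0,0)}{\varepsilon_N\big(\Delta+\omega_g(\sqrt\Delta)\big)}=\infty.
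\]
\end{theorem}

\begin{proof}
(i) The upper bound is Theorem \ref{t:lipschitz}. By Lemma \ref{l:kink}, $\liminf_N\Wc_N(g)/\Delta>0$. For $\Delta\le\frac14$, let $(u,h)$ attain the maximum in \eqref{modulus} with $\tau=\sqrt\Delta$, and put $\xi(t)=u+\phi(t/\Delta)h$. By \eqref{phi}, this function is $\frac12$-H\"older with constant $4$, so the data of Lemma \ref{l:oscillation} are admissible. Hence $\Wc_N(g)\ge\frac14T\omega_g(\sqrt\Delta)$.

(ii) By (i) and the monotonicity of $\omega_g$, the relation $\Wc_N(g)=O(\Delta)$ is equivalent to $\omega_g(\tau)=O(\tau^2)$ as $\tau\to0$. By homogeneity, the latter means that $g$ is locally semiconcave away from the origin. A convex function is locally semiconcave exactly when it has a locally Lipschitz gradient.

(iii) If $\omega_g(\sqrt\Delta)\le\Delta$ for infinitely many $N$, we use Lemma \ref{l:kink}. Otherwise, choose increasing integers $N_k$, $k\ge1$, divisible by $2^{k+1}$, such that $\varepsilon_{N_k}\le4^{-k}$, $\Delta_k=T/N_k\le\frac1{16}$, and $\omega_g(\sqrt{\Delta_k})>\Delta_k$. Let $(u_k,h_k)$ attain the maximum in \eqref{modulus} with $\tau=\sqrt{\Delta_k}$. Passing to a subsequence, we may also assume that $|u_k-u|\le2^{-k-1}$ for a unit vector $u$.

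The intervals $I_k=[2^{-k}T,\,3\cdot2^{-k-1}T]$ are disjoint, and the endpoints of $I_k$ are multiples of $\Delta_k$. Let $\bar u(t)$ equal $u_k$ on $I_k$, be affine between consecutive intervals and constant to the right of $I_1$, with $\bar u(0)=u$. This function is Lipschitz with constant $4/T$. Put
\[
\xi(t)=\bar u(t)+\sum_k\mathbf 1_{I_k}(t)\,\phi(t/\Delta_k)\,h_k .
\]
The summands have disjoint supports and are $\frac12$-H\"older with constant $4$. Thus $\xi$ is $\frac12$-H\"older, and $|\xi-u|\le\frac12$. Lemma \ref{l:oscillation} gives $\Ec_{N_k}(0,0)\ge2^{-k-3}T\omega_g(\sqrt{\Delta_k})$. At $N=N_k$, the ratio in (iii) is therefore at least $2^{k-4}T$.
\end{proof}

\begin{remark}\label{r:sharp}
If $g$ is not differentiable at a unit vector $u$, then $g(u+\tau e)+g(u-\tau e)-2g(u)\ge c_0\tau$ for some unit vector $e$, some $c_0>0$, and all $\tau>0$. Take $h=\Delta^{(1+\alpha)/2}e$ in Lemma \ref{l:oscillation}. By \eqref{phi}, condition \eqref{holder} holds with $K=8$. For such drivers, the exponent in Theorem \ref{t:smooth} is thus optimal in the worst case, for every $\alpha\in[0,1]$.

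Ellipticity cannot be dropped from Theorem \ref{t:lipschitz}. For $d=1$, $g(z)=|z|$, $b=0$, $\varPhi(y)=y$, and $\sigma(t)=\sqrt\Delta\,\phi(t/\Delta)$, the same calculation gives an error of at least $\frac12T\sqrt\Delta$.
\end{remark}

\begin{remark}
For $d\ge2$, the term $\omega_g(\sqrt\Delta)$ also occurs with time-independent coefficients. With $(u,h)$ as in the proof of Theorem \ref{t:sharp}(i), take a unit vector $e\perp u$ and put
\[
\xi(y)=u+\phi\big(ey/\sqrt\Delta\big)h,\qquad\sigma=\Ib+u(\xi-u)^\top,\qquad b=-g(\xi)u,\qquad\varPhi(y)=uy.
\]
These data satisfy Assumptions \ref{a:lip} and \ref{a:ell} with $K=8\max(1,\kappa)$ and $c=\frac14$. For $x=0$ we have $eX=eW$, $Y=uX$, and $Z=\xi(X)$. Let $\mu\in\Ac_N$, and let $s$ lie in the second half of $[t_i,t_{i+1})$. Under $\Qb^\mu$, given $\Fc_{t_i}$, the variable $eW_s/\sqrt\Delta$ is normal with variance in $[\frac12,1]$. Each of the events $\{Z_s=u\pm h\}$ therefore has conditional probability at least an absolute constant $p_0>0$. Since $D(u+h,a)+D(u-h,a)\ge\omega_g(\sqrt\Delta)$ for all $a\in A$, formula \eqref{error} gives $\Ec_N(0,0)\ge\frac12p_0T\omega_g(\sqrt\Delta)$.
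\end{remark}

\begin{remark}\label{r:local}
The bound $C(N-j)\Delta^{3/2}$ of \cite[Thm.~5.1]{RY} can fail at $j=N-1$. Take $d=1$, $b=0$, $\sigma=1$, $g(z)=|z|$, and $\varPhi(y)=|y|$, and put $B_s=W_{t_{N-1}+s}-W_{t_{N-1}}$. The function $y\mapsto\Eb|B_\Delta+y|$ is even, and its second derivative is at most $\Delta^{-1/2}$. Hence
\[
\tilde v_{N-1}(0)=\max_{|a|\le1}\Eb|B_\Delta+a\Delta|=\Eb|B_\Delta|+O(\Delta^{3/2}).
\]
The density of the control $\sgn B_s$ equals $1+\int_0^\Delta\sgn B_s\,dB_s$, up to a term of order $\Delta$ in $\Lc^2$. By the Clark--Ocone formula for $|B_\Delta|$,
\[
v(t_{N-1},0)\ge\Eb|B_\Delta|+\int_0^\Delta\Eb[\sgn B_s\,\sgn B_\Delta]\,ds-O(\Delta^{3/2}).
\]
The integrand is $\frac2\pi\arcsin\sqrt{s/\Delta}$, so $\Ec_N(t_{N-1},0)\ge\frac12\Delta-O(\Delta^{3/2})$. Theorem \ref{t:smooth} with $\alpha=0$ provides the corrected bound $C(1+|x|^2)\big(\Delta+(N-j)\Delta^{3/2}\big)$.
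\end{remark}

\section{Applications}\label{s:applications}

\subsection{Norm and Polyhedral Drivers}

Consider uniformly elliptic diffusions under Assumption \ref{a:lip}. If $d=1$, then $\omega_g(\tau)=0$ for $\tau\le1$, and the error is $O(\Delta)$ for every driver.

Let $d\ge2$ and $g(z)=\gamma|z|_p$, with $\gamma>0$ and $1\le p<\infty$. For $p>1$, the gradient of $g$ is H\"older continuous near the unit sphere, with exponent $\min(p-1,1)$. Hence $\omega_g(\tau)=O(\tau^{\min(p,2)})$, and this is trivially true for $p=1$. Taking $u$ and $h$ along two different coordinate axes gives $\omega_g(\tau)\ge2\gamma\big((1+\tau^p)^{1/p}-1\big)$. By Theorem \ref{t:sharp}, the worst-case error has the exact order
\[
\Delta^{p/2}\quad\text{for }1\le p\le2,\qquad\qquad\Delta\quad\text{for }2\le p<\infty.
\]
If $d\ge2$ and $A$ is a polytope with more than one point, then $g$ is not differentiable at some unit vector. The worst-case error then has the exact order $\Delta^{1/2}$.

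\subsection{Option Portfolios}

The numerical examples of \cite{RY} use stock prices of the form
\[
dS^{(l)}_t=S^{(l)}_t\big(b^{(l)}dt+\sigma^{(l)}dW_t\big),\qquad l=1,\dots,n,
\]
with constant $b^{(l)},\sigma^{(l)}$ and Lipschitz payoffs. This model is not uniformly elliptic, but its volatility is linear in the state. Theorem \ref{t:smooth} with $\alpha=1$ therefore shows that the recursion \eqref{method} has error $O(\Delta)$, for every portfolio of European calls and puts with maturity $T$, and every set $A$.

If the vectors $\sigma^{(l)}$ are linearly independent and the initial prices are positive, Assumption \ref{a:limit} holds with $O=(0,\infty)^n$. Theorem \ref{t:limit} then justifies Richardson extrapolation. If $\tilde v^{[N]}_0$ denotes the result of the method with $N$ steps, then
\[
2\tilde v^{[2N]}_0(x)-\tilde v^{[N]}_0(x)=v(0,x)+o(\Delta).
\]
Suppose in addition that $n=d=1$, $g(z)=\gamma|z|$, and $Z_t\ne0$ almost everywhere. The optimal control $\hat\mu=\gamma\sgn Z$ is then unique, and Tanaka's formula gives
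\[
v(0,x)-\tilde v^{[N]}_0(x)=\frac{\gamma\Delta}2\,\Eb^{\hat\mu}\big[L^0_T(Z)\big]+o(\Delta),
\]
where $L^0(Z)$ is the local time of $Z$ at zero. The first-order error is thus accumulated only at the times when the delta of the portfolio is zero.

\begin{thebibliography}{99}

\bibitem{BE} P. Barrieu and N. El Karoui. Pricing, hedging and optimally designing derivatives via minimization of risk measures. In R. Carmona, editor, \emph{Indifference Pricing: Theory and Applications}. Princeton University Press, 2009.

\bibitem{BJKL} J. Blessing, L. Jiang, M. Kupper, and G. Liang. Convergence rates for Chernoff-type approximations of convex monotone semigroups. arXiv:2310.09830.

\bibitem{BKR} V. I. Bogachev, N. V. Krylov, and M. R\"ockner. On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. \emph{Comm. Partial Differential Equations}, 26:2037--2080, 2001.

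\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner, and S. V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

\bibitem{CP} E. Carlen and P. Protter. On semimartingale decompositions of convex functions of semimartingales. \emph{Illinois J. Math.}, 36:420--427, 1992.

\bibitem{CJ} P. Carr and R. Jarrow. The stop-loss start-gain paradox and option valuation: a new decomposition into intrinsic and time value. \emph{Rev. Financial Studies}, 3:469--492, 1990.

\bibitem{CHMP} F. Coquet, Y. Hu, J. M\'emin, and S. Peng. Filtration-consistent nonlinear expectations and related $g$-expectations. \emph{Probab. Theory Related Fields}, 123:1--27, 2002.

\bibitem{GL} E. Gobet and C. Labart. Error expansion for the discretization of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 117:803--829, 2007.

\bibitem{HLGS} R. Huang, T. Lattimore, A. Gy\"orgy, and C. Szepesv\'ari. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. \emph{J. Mach. Learn. Res.}, 18, 2017.

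\bibitem{JPR} E. R. Jakobsen, A. Picarelli, and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24, 2019. arXiv:1901.01193.

\bibitem{Kr} N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4(2):1--19, 1999.

\bibitem{Lie} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{MZ} J. Ma and J. Zhang. Representation theorems for backward stochastic differential equations. \emph{Ann. Appl. Probab.}, 12:1390--1418, 2002.

\bibitem{PP} E. Pardoux and S. Peng. Backward stochastic differential equations and quasilinear parabolic partial differential equations. In \emph{Stochastic Partial Differential Equations and Their Applications}, Lecture Notes in Control and Inform. Sci. 176, pages 200--217. Springer, 1992.

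\bibitem{PZZ} H. Pham, Y. P. Zhang, and Y. Zhu. Discretization error from regularized reinforcement learning to continuous-time stochastic control. arXiv:2604.21179.

\bibitem{RSZ} C. Reisinger, W. Stockinger, and Y. Zhang. Optimal regularity of extended mean field controls and their piecewise constant approximation. arXiv:2009.08175.

\bibitem{RY} A. Ruszczy\'nski and J. Yao. A dual method for evaluation of dynamic risk in diffusion processes. arXiv:1701.06234.

\bibitem{Zha} J. Zhang. \emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}. Springer, 2017.

\bibitem{Zho} T. Zhong. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878.

\end{thebibliography}
\end{document}
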